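\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cQ}{\mathcal Q}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\cd}{cd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\textbf{The Asymptotic Power Envelope of Exponential Step-Stress Tests That Are Robust to Arbitrary Contamination of the Intercept}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust tests for step-stress accelerated life tests are meant to keep their level when some units follow perturbed parameter values. We determine what this requirement costs. We consider a simple step-stress test on $N$ units with exact failure times and Type-I censoring. Lifetimes are exponential with a common stress coefficient, while the intercept varies between units according to an arbitrary law. Two-sided tests based on asymptotically linear statistics, including the density power divergence tests, then have asymptotic size one. We construct a Rao-type test for the stress coefficient whose asymptotic level holds uniformly over all laws of the intercept. We also find the exact asymptotic power envelope of such tests whenever the failure rate has a regular tail, exponential or heavier. This covers any fixed proportion of gamma, inverse Gaussian or lognormal contamination. The envelope is that of a normal observation with variance $\sigma^2\log N/N$, where $\sigma^2$ depends on the tail exponent and the censoring time through a complete elliptic integral. Our one-sided tests attain it at all these laws simultaneously, without knowing the tail. The proof rests on a stability theorem for Laplace transforms in which only one of the two measures needs an exponential moment. A companion test with finite-sample level keeps the rate $N^{-1/2}$ at the uncontaminated model. In contrast, a fixed proportion of contamination in the stress coefficient itself excludes any uniform rate faster than $1/\log N$.
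\end{abstract}

\section{Introduction}

Products designed to last for years rarely fail during an experiment of affordable length. Accelerated life tests obtain failures by raising the stress, and then use a model linking stress and lifetime to return to operating conditions. In a simple step-stress accelerated life test (SSALT), all $N$ units start at a stress $x_1$, the stress is raised to $x_2$ at a time $\tau_1$, and the survivors are censored at a time $\tau_2$. The two stages are joined by the cumulative exposure model \cite{Nelson}. The standard specification takes exponential lifetimes with mean $\exp(a_0+a_1x)$ at stress $x$. Every extrapolation depends on the stress coefficient $a_1$, so it is the main object of inference.

Likelihood inference for this model is sensitive to anomalous units. A common remedy is the minimum density power divergence estimator (MDPDE) of Basu et al.\ \cite{Basu}. Jaenada, Mill\'an and Pardo \cite{JMP} used it to build Z-type and Rao-type tests from exact failure times under Type-I censoring. Their limit theorems assume a correctly specified model. Robustness is assessed by simulation, with outlying units obtained by perturbing $a_0$ or $a_1$ and confining the resulting failures to a late time window. They observe that the damage to the likelihood tests grows with $N$. This raises two questions. Can any test for $a_1$ keep its level under all perturbations of the parameters? If so, how much power can it retain? We study these questions for perturbations at the parameter level, without the confinement to a window.

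Perturbing $a_0$ produces a mixture of exponential laws \cite{Jewell}, also called a frailty model. Duration models with unspecified frailty have been studied extensively; see \cite{ER,Brinch} for identification and \cite{HS} for likelihood estimation. The information can be singular \cite{Hahn}, and rates slower than $N^{-1/2}$ occur for the Weibull shape \cite{Ishwaran}. Root-$N$ estimators with time-varying covariates \cite{HW} compare units that follow different covariate paths. No such comparison exists in an SSALT, because all units follow the same path. The effect of stress has to be separated from the frailty through the jump of the density at $\tau_1$.

Mixtures of exponentials are analytic. For prescribed classes of analytic functions, variances of order $\log N/N$ with exact constants are classical \cite{GL}, and elliptic functions appear in the optimal methods \cite{Levit}. In smoothness classes, however, inference that is valid over a large class generally cannot exploit additional smoothness of the truth \cite{Low}. Shape constraints can restore this possibility, up to constant factors \cite{CLX}. For mixtures, Ignatiadis and Wager \cite{IW} obtain valid intervals by bounding the bias of a linear statistic over a pilot confidence set, a device that we adopt. The closest analytic work is that of Brown and Grabovsky \cite{BG}. They find the worst-case exponent for extrapolating completely monotone functions, and solve the local problem explicitly at a single exponential.

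In this paper we require the level to hold uniformly over \emph{all} laws of $a_0$, and we ask for the best power at each \emph{individual} law. When the failure rate has a regular tail of the form $e^{-bz+o(z)}$, $0\le b<\infty$, we prove that the best asymptotic power is that of a normal observation of the log acceleration factor with variance
\begin{equation}\label{eq:main}
\frac{\log N}{N}\cdot
\frac{\pi\,(u_2+b)}{2\,g(u_1)\,K\!\big(\tfrac{b}{u_2+b}\big)\sqrt{u_1(u_1+2b)(u_2-u_1)(u_1+u_2+2b)}} .
\end{equation}
Here $u_1$ and $u_2$ are the exposures accumulated at $\tau_1$ and $\tau_2$, $g(u_1)$ is the failure density just before the stress change, and $K$ is the complete elliptic integral of the first kind. One statistic, which does not involve $b$, attains this bound for every $b$ and in either direction. Thus protection against all frailty laws is compatible with adaptation to the true tail, including the constant. To our knowledge, neither the rate nor the constant was known for this problem.

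Section~\ref{sec:model} presents the model and shows that the existing tests lose their level. Section~\ref{sec:restricted} introduces a restricted estimator and the stability theorem. Section~\ref{sec:rao} develops the Rao-type test and the power envelope. Section~\ref{sec:ks} gives a test with finite-sample level, and Section~\ref{sec:slope} treats contamination in $a_1$. Section~\ref{sec:num} evaluates the bound in an example and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{The step-stress model with contaminated intercept}\label{sec:model}

Let $\theta=-a_1(x_2-x_1)$ be the log acceleration factor, and let $z=\exp(-a_0-a_1x_1)$ be the failure rate of a unit at stress $x_1$. Under cumulative exposure, the lifetime $T$ of this unit satisfies
\[
P(T>t\mid z)=e^{-z\,e_\theta(t)},\qquad e_\theta(t)=\min(t,\tau_1)+e^{\theta}(t-\tau_1)_+ .
\]
We let the rates of the $N$ units be independent draws from an unknown law $Q$ in the set $\cQ$ of all probability laws on $(0,\infty)$. The uncontaminated model is a point mass $Q=\Delta_{z_0}$. Contamination of $a_0$ in a proportion $\epsilon$ of the units gives $Q=(1-\epsilon)\Delta_{z_0}+\epsilon Q_0$, and we restrict neither $\epsilon$ nor $Q_0$. Write
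\[
S_Q(u)=\int e^{-zu}\,dQ(z),\qquad g_Q=-S_Q' .
\]

The design is fixed, with $0<\tau_1<\tau_2<\infty$. We test $H_0:a_1=d$, or equivalently $\theta=\theta_0$ with $\theta_0=-d(x_2-x_1)$. The value $d=0$ states that stress has no effect. Transform the observations to the exposure scale of the null hypothesis:
\[
U_i=e_{\theta_0}\{\min(T_i,\tau_2)\},\qquad u_1=\tau_1,\qquad u_2=e_{\theta_0}(\tau_2).
\]
Let $P_{Q,\delta}$ denote probability when $\theta=\theta_0+\delta$. Then
\begin{equation}\label{eq:surv}
P_{Q,\delta}(U\ge u)=S_{Q,\delta}(u):=S_Q\big(u+(e^\delta-1)(u-u_1)_+\big),\qquad 0\le u\le u_2 .
\end{equation}
This is a mixed distribution, with a density on $(0,u_2)$ and an atom at $u_2$. For fixed $Q$ and $\delta\to0$,
\begin{equation}\label{eq:exp}
S_{Q,\delta}=S_Q+\delta H+O(\delta^2),\qquad H(u)=-(u-u_1)_+\,g_Q(u).
\end{equation}
The remainder vanishes on $[0,u_1]$, and both it and its derivative are uniformly $O(\delta^2)$ on $(u_1,u_2]$.

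Throughout, $\|\cdot\|$ is the supremum norm on $[0,u_2]$, $\Phi$ is the standard normal distribution function, $0<\alpha<1/2$ and $\xi_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests $\phi_N$, possibly randomized, is called \emph{honest} if
\[
\limsup_{N\to\infty}\ \sup_{Q\in\cQ}E_{Q,0}\,\phi_N\le\alpha .
\]

\begin{proposition}\label{prop:size}
Suppose that $Z_N=N^{-1/2}\sum_i\varphi(U_i)+o_P(1)$ under $P_{\Delta_{z_0},0}$, where $\varphi$ has mean zero and finite positive variance. Then there is $z>0$ such that, for all $t>0$ and $\epsilon_0\in(0,1)$,
\[
\lim_{N\to\infty}\ \sup_{0\le\epsilon\le\epsilon_0}P_{(1-\epsilon)\Delta_{z_0}+\epsilon\Delta_z,\,0}\big(|Z_N|>t\big)=1 .
\]
\end{proposition}
\begin{proof}See Appendix.\end{proof}

The Z-type statistic of \cite{JMP} and the signed root of its Rao-type statistic have such an expansion for every fixed tuning parameter. Hence no fixed tuning parameter makes these tests honest.

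\section{The restricted estimator}\label{sec:restricted}

Under $H_0$ the only unknown is $Q$. Before the experiment, designate $n_0=\lceil N/\log N\rceil$ of the units as a pilot sample, and let $\hat S_0(u)$ be the proportion of them with $U_i\ge u$. Put
\begin{equation}\label{eq:set}
\eta_N=\frac{\log N}{\sqrt N},\qquad \tilde\cQ=\{Q\in\cQ:\ \|S_Q-\hat S_0\|<\eta_N\}.
\end{equation}
The \emph{restricted estimator} $\tilde Q$ is any measurably chosen element of $\tilde\cQ$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{Massart} states that an empirical distribution function based on $n$ observations deviates from the true one by $t$ or more with probability at most $2e^{-2nt^2}$. Therefore, under $H_0$, the set $\tilde\cQ$ contains the true law with probability at least $1-2N^{-2}$.

What matters for the test is how fast the error $S_{\tilde Q}-S_Q$ can oscillate near $u_1$. This is governed by its growth off the real axis. With $K(\kappa)=\int_0^{\pi/2}(1-\kappa^2\sin^2t)^{-1/2}dt$, define
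\begin{equation}\label{eq:rho}
\rho(b)=\frac{u_2+b}{K\!\big(\frac{b}{u_2+b}\big)\sqrt{u_1(u_1+2b)(u_2-u_1)(u_1+u_2+2b)}},\qquad 0\le b<\infty .
\end{equation}
This function is positive and continuous, is largest at $b=0$, and tends to $\rho(\infty):=0$ as $b\to\infty$.

\begin{theorem}\label{th:stab}
Fix $b\in[0,\infty)$, $M<\infty$ and $c>0$. There is a disc $\mathbb D\subset\{\Re u>0\}$ centred at $u_1$ with the following property. If $Q,Q'\in\cQ$ satisfy
\[
\int e^{bz}\,dQ(z)\le M\qquad\text{and}\qquad \|S_{Q'}-S_Q\|\le e^{-A},
\]
then
\[
|S_{Q'}(u)-S_Q(u)|\le\exp\{-A+(1+c)\rho(b)A\,|\Im u|+o(A)\},\qquad u\in\mathbb D .
\]
The term $o(A)$, as $A\to\infty$, is uniform in $Q$, $Q'$ and $u$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

If both laws had the exponential moment, this would follow from the maximum principle in the half-plane $\Re u>-b$. But nothing is assumed about $Q'$, and $S_{Q'}$ may diverge at every negative argument. The theorem says that positivity of $Q'$ replaces the missing analyticity, with no loss in the exponent.

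\section{Rao-type Test Statistic}\label{sec:rao}

The score for $\delta$ has a unit jump at $u_1$. Its low frequencies can be imitated by a change in $Q$, so we remove them. Let $r=\frac12\min(u_1,u_2-u_1)$. For a frequency $k\ge1/r$, put
\[
G_k(y)=\frac{\sin(ky)}{\pi y}\,e^{-ky^2/r},\qquad
\psi_k(u)=\sign(u-u_1)\int_{\min(|u-u_1|,r)}^{r}G_k(y)\,dy .
\]
By Fubini's theorem, $E_{Q,\delta}\psi_k(U)=T_k(S_{Q,\delta})$, where
\[
T_k(S)=\int_{-r}^{r}G_k(y)\{S(u_1)-S(u_1+y)\}\,dy .
\]
The pilot sample leaves an uncertainty about this mean of
\[
\Omega_k=\sup\{|T_k(S_Q)-T_k(S_{Q'})|:\ Q,Q'\in\tilde\cQ\},
\]
which is obtained from two linear programs in $Q$.

\begin{definition}
Let $\hat k$ be the smallest positive multiple of $1/r$ such that $\hat kr\ge\log\log N$ and $\Omega_{\hat k}\le N^{-1/2}(\log N)^{-2}$. Let $\bar\psi$ and $s^2$ be the sample mean and variance of $\psi_{\hat k}(U_i)$ over the $n=N-n_0$ units outside the pilot sample. The Rao-type statistic is
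\[
R_N=\frac{\sqrt n\,\{\bar\psi-T_{\hat k}(S_{\tilde Q})\}}{\sqrt{s^2+(\log N)^{-2}}}.
\]
We set $R_N=0$ if $\tilde\cQ$ is empty or $\hat k$ does not exist.
\end{definition}

\begin{theorem}\label{th:level}
The tests with critical regions $\{R_N>\xi_\alpha\}$, $\{-R_N>\xi_\alpha\}$ and $\{|R_N|>\xi_{\alpha/2}\}$ are honest. For each fixed $Q\in\cQ$, the asymptotic null distribution of $R_N$ is standard normal.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Inverting the two-sided test gives a confidence set for $a_1$ whose asymptotic coverage is at least $1-\alpha$, uniformly in $Q$.

\subsection{Testing Local Alternative Hypotheses}

Define the tail exponent of $Q$ and the associated variance constant by
\[
b(Q)=\sup\Big\{b\ge0:\int e^{bz}dQ(z)<\infty\Big\},\qquad
\sigma^2(Q)=\frac{\pi\,\rho(b(Q))}{2\,g_Q(u_1)} .
\]
Thus \eqref{eq:main} equals $\sigma^2(Q)\log N/N$. For $h>0$ and either choice of sign, consider the alternatives
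\[
\delta_N=\pm h\sqrt{\log N/N}.
\]

\begin{theorem}\label{th:power}
For every $Q\in\cQ$,
\[
\liminf_{N\to\infty}P_{Q,\delta_N}(\pm R_N>\xi_\alpha)\ge\Phi\Big(\frac{h}{\sigma(Q)}-\xi_\alpha\Big).
\]
The right side is read as $1$ when $b(Q)=\infty$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

We say that $Q$ has a \emph{regular tail} if $b(Q)<\infty$ and its absolutely continuous part has a density $q$ with
\[
\liminf_{z\to\infty}z^{-1}\log q(z)\ge-b(Q).
\]
Gamma, inverse Gaussian, lognormal and Pareto laws have regular tails. The lognormal case corresponds to a normally distributed intercept. If $Q_0$ has a regular tail, then so does $(1-\epsilon)\Delta_{z_0}+\epsilon Q_0$ for every $\epsilon\in(0,1]$, with the same exponent. The next theorem is the main result.

\begin{theorem}\label{th:env}
Let $Q$ have a regular tail. Every honest sequence of tests satisfies
\[
\limsup_{N\to\infty}E_{Q,\delta_N}\phi_N\le\Phi\Big(\frac{h}{\sigma(Q)}-\xi_\alpha\Big).
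\]
Consequently, the test $\{\pm R_N>\xi_\alpha\}$ is asymptotically most powerful among honest tests against $(Q,\delta_N)$, simultaneously for all $h>0$ and all $Q$ with a regular tail.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
For heavy tails, $b(Q)=0$, the constant is elementary:
\[
\sigma^{-2}(Q)=u_1\,g_Q(u_1)\sqrt{1-u_1^2/u_2^2}.
\]
The square root is the exact cost of Type-I censoring. It appears although $\psi_k$ involves only failures near $\tau_1$, because later failures limit the frequencies that a change in $Q$ can imitate there.
\end{remark}

\section{Kolmogorov-type Test Statistic}\label{sec:ks}

Theorem~\ref{th:power} shows that less than a factor $\log N$ is lost when $b(Q)=\infty$. When $Q$ has finite support, and in particular when there is no contamination, nothing is lost in rate. Let $\hat S(u)$ be the proportion of all $N$ units with $U_i\ge u$, and put
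\[
\mathit{KS}_N=\sqrt N\,\inf_{Q\in\cQ}\|S_Q-\hat S\| .
\]

\begin{theorem}\label{th:ks}
The test that rejects when $\mathit{KS}_N>\{\frac12\log(2/\alpha)\}^{1/2}$ has level at most $\alpha$ for every $N$ and every $Q\in\cQ$. If $Q$ has finite support, its power against $(Q,\delta_N')$ tends to one for every sequence with $\sqrt N\,|\delta_N'|\to\infty$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The two tests can be combined. Let $t_N\to\infty$ arbitrarily slowly, and reject when $\pm R_N>\xi_\alpha$ or $\mathit{KS}_N>t_N$. This test is honest and attains the envelope of Theorem~\ref{th:env}. By the proof of Theorem~\ref{th:ks}, it also detects $|\delta|\gg t_N/\sqrt N$ at every finite mixture, provided $t_N=o(\sqrt N)$.

\section{Contamination in the stress coefficient}\label{sec:slope}

Contamination in $a_0$ and in $a_1$ lead to similar conclusions in the simulations of \cite{JMP}. Their fundamental limits are very different. Fix $a_0$ and $w_0>0$. Suppose that a unit has stress coefficient $a_1$ with probability $1-\epsilon$, and otherwise draws its coefficient from a contaminating law on $[d-w_0,d+w_0]$.

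\begin{proposition}\label{prop:slope}
Let $\epsilon\in(0,1)$, $N\ge2$ and $|a_1-d|\le w_0\epsilon/\lceil2\log_2N\rceil$. One can choose a contaminating law for the value $d$ and another for the value $a_1$ so that the two distributions of the whole sample are within $C/N$ in total variation. The constant $C$ depends only on the design, $a_0$, $d$ and $w_0$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Hence a test that keeps its level under this contamination has asymptotically no guaranteed power beyond its level at these distances, which are of order $\epsilon/\log N$.

\section{Numerical Illustration}\label{sec:num}

We evaluate the envelope for the design of \cite{JMP}: $x_1=1$, $x_2=2$, $\tau_1=9$, $\tau_2=24.55$ and $(a_0,a_1)=(3.65,-1.15)$. Then $1/z_0=12.18$, $u_1=9$ and $u_2=58.11$. Table~\ref{tab} gives $\sigma^2(Q)$ for $Q=(1-\epsilon)\Delta_{z_0}+\epsilon Q_0$, in the limit $\epsilon\downarrow0$ taken after $N\to\infty$.

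\begin{table}[h]
\centering
\caption{The constant in the variance $\sigma^2(Q)\log N/N$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Contaminating law $Q_0$ & $b(Q)$ & $\sigma^2(Q)$\\
\midrule
Lognormal & 0 & 2.87\\
Gamma with mean $z_0$ and shape 1 & 12.18 & 1.53\\
Gamma with mean $z_0$ and shape 4 & 48.73 & 0.92\\
\bottomrule
\end{tabular}
\end{table}

In the last row, adapting to the tail reduces the variance about threefold relative to the heavy-tailed case. For comparison, the maximum likelihood estimator of $\theta$ has asymptotic variance $4.05/N$ in the uncontaminated model. These figures evaluate the limit formulas and are not simulation results.

\section{Conclusions}\label{sec:concl}

In the exponential step-stress model, a test for the stress coefficient can keep its asymptotic level under any amount and any form of contamination of the intercept. At every law with a regular tail this costs a factor of order $\log N$ in variance, and \eqref{eq:main} gives the exact cost. The Rao-type test pays no more, although it is not told the tail. Density power divergence tests with a fixed tuning parameter do not have this protection, and no test has a comparable guarantee when the stress coefficient is contaminated.

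Our guarantees do not extend to arbitrary gross errors in the recorded times. The optimality is of first order on a logarithmic scale, so convergence may be slow, and we have not studied the tuning sequences in small samples. The exact envelope for irregular tails and for $b(Q)=\infty$ remains open.

\section{Appendix}

Constants $C$ may change from line to line. They do not depend on $N$, $A$, $k$, $m$ or $z$.

\paragraph{A change of time scale.}
For $b>0$ put $\kappa'=b/(u_2+b)$, $\kappa=(1-\kappa'^2)^{1/2}$, $L=\pi K(\kappa')/K(\kappa)$ and
\[
\chi(v)=(u_2+b)\dn\big(K(\kappa)v/\pi,\ \kappa\big)-b .
\]
We use the following standard facts \cite[Chapter 16]{AS}. The function $\dn(\cdot,\kappa)$ is even and elliptic of order two, with periods $2K(\kappa)$ and $4iK(\kappa')$ and with poles congruent to $\pm iK(\kappa')$. It decreases from $1$ to $\kappa'$ on $[0,K(\kappa)]$ and satisfies $(\dn')^2=(1-\dn^2)(\dn^2-\kappa'^2)$. Moreover,
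\[
\Re\dn(x+iy,\kappa)=\frac{\dn(x,\kappa)\cn(y,\kappa')\dn(y,\kappa')}{1-\dn^2(x,\kappa)\sn^2(y,\kappa')} .
\]
The last expression has the sign of $\cn(y,\kappa')$, and it increases with $\dn(x,\kappa)$ when $|y|<K(\kappa')$. These facts give the following properties.
\begin{itemize}
\item[(a)] $\chi$ is even, $2\pi$-periodic and analytic on $|\Im v|\le L$, apart from poles at $\pm iL+2\pi\mathbb Z$. It decreases from $u_2$ to $0$ on $[0,\pi]$. The point $v_1\in(0,\pi)$ with $\chi(v_1)=u_1$ satisfies
\begin{equation}\label{eq:speed}
L\,|\chi'(v_1)|=1/\rho(b).
\end{equation}
\item[(b)] $\chi$ maps the strip $|\Im v|<L$ onto the half-plane $\Re u>-b$, and takes each value at exactly one pair $\pm v$ modulo $2\pi$. Hence every even $2\pi$-periodic analytic function on the strip is an analytic function of $\chi(v)$.
\item[(c)] For $|y|<L$ we have $\min_x\Re\chi(x+iy)=\chi(\pi+iy)=-B(y)$, where $B(y)=b\{1-\cd(K(\kappa)y/\pi,\kappa')\}$. The function $B$ is even and smooth on $[-L,L]$, and it increases from $0$ to $b$ on $[0,L]$.
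\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:size}]
The mean of $\varphi(U)$ under $P_{\Delta_z,0}$ is
\[
\mu_z=\int_0^{u_2}\varphi(u)ze^{-zu}du+\varphi(u_2)e^{-zu_2}.
\]
Suppose that $\mu_z=0$ for all $z>0$. Letting $z\downarrow0$ gives $\varphi(u_2)=0$. Uniqueness of Laplace transforms then gives $\varphi=0$ almost everywhere, which contradicts the positive variance. So fix $z$ with $\mu_z\ne0$. The likelihood ratio of one observation under $\Delta_z$ against $\Delta_{z_0}$ is bounded, because $U\le u_2$. Under contamination $\epsilon=a/\sqrt N$, Le Cam's third lemma \cite[Example 6.7]{vdV} therefore shows that $Z_N$ is asymptotically normal with mean $a\mu_z$ and unchanged variance. Now let $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
Write $\eta=e^{-A}$ and $D=S_{Q'}-S_Q$. For $b=0$, use $\chi(v)=u_2/\cosh v$, $L=\pi/2$ and $v_1=\operatorname{arccosh}(u_2/u_1)$. Then \eqref{eq:speed} still holds. In both cases it suffices to prove that
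\begin{equation}\label{eq:goal}
|D(\chi(v))|\le\eta\,e^{A|\Im v|/L+o(A)}
\end{equation}
in a fixed neighbourhood of $v_1$. Indeed, the local inverse of $\chi$ is real on the real axis. On a small disc around $u_1$ it therefore satisfies $|\Im v|\le(1+c)|\Im u|/|\chi'(v_1)|$, and \eqref{eq:speed} turns \eqref{eq:goal} into the assertion.

If $b=0$, then $\Re\chi>0$ on $|\Im v|<L$. So $D\circ\chi$ is analytic and bounded by $2$ on this strip, and it is bounded by $\eta$ on $\mathbb R$. The three-lines theorem gives \eqref{eq:goal}. From now on $b>0$, $m=\lceil A/L\rceil$, and $A$ is large.

\emph{Step 1: very large rates carry negligible mass.}
Let $z_*=A^{5/4}$, $l=\lceil5A/\log A\rceil$ and $s=\log(2l)/z_*$. Then $ls=O(A^{-1/4})$, so $ls\le u_2$. The function $p(z)=(1-e^{-sz})^l$ is nonnegative, and it is at least $1/2$ for $z\ge z_*$. Since $p(z)\le(sz)^l\le(ls/b)^le^{bz}$,
\[
\int p\,dQ\le M(ls/b)^l\le e^{-5A/4+o(A)}\le\eta .
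\]
The binomial expansion of $p$ gives $|\int p\,d(Q'-Q)|\le2^l\eta$. As $l=o(A)$,
\begin{equation}\label{eq:tail}
(Q+Q')\big((z_*,\infty)\big)\le\eta\,e^{o(A)} .
\end{equation}

\emph{Step 2: a majorant by squares.}
Let $t=A^{-1/2}$. Let $y(z)$ be the smallest minimizer of $zB(y)-my$ on $[0,L-t]$, and put
\[
\mathcal E(z)=\exp\{zB(y(z))-m\,y(z)\}.
\]
Since $B'(0)=0$, we have $y(z)>0$. Also $0\le zB'(y(z))\le m$, and $zB'(y(z))=m$ unless $y(z)=L-t$. We claim that
\begin{equation}\label{eq:envelope}
\int_{(0,z_*]}\mathcal E\,d(Q+Q')\le\eta\,e^{o(A)} .
\end{equation}
As in the Chebyshev--Markov inequalities, the idea is to majorize by nonnegative functions whose integrals are controlled by the data.

Consider the Fourier coefficients
\[
p_j(z)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-z\chi(x)/2}\cos(jx)\,dx,\qquad j\in\mathbb Z .
\]
They are real and even in $j$. Shifting the contour and using (b) gives $|p_j(z)|\le e^{bz/2-|j|L}$. Furthermore, $p_j(z)^2$ is an average over $x,x'$ of $\cos(jx)\cos(jx')e^{-zu}$ with $u=\{\chi(x)+\chi(x')\}/2\in[0,u_2]$. Thus $|\int p_j^2\,d(Q'-Q)|\le\eta$, and
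\begin{equation}\label{eq:squares}
\int p_j^2\,d(Q+Q')\le\eta+2Me^{-2|j|L}.
\end{equation}

Fix $z\le z_*$. For $|y|<L$, Parseval's identity gives
\[
Z(y):=\sum_jp_j(z)^2e^{2jy}=\frac1{2\pi}\int_0^{2\pi}e^{-z\Re\chi(x+iy)}dx .
\]
By (a), $\chi'$ is bounded on $\{|\Re v-\pi|\le1,\ |\Im v|\le L\}$. Use (c), and for the lower bound keep only $|x-\pi|\le1/(1+z)$. This gives
\begin{equation}\label{eq:parseval}
\frac{e^{zB(y)}}{C(1+z)}\le Z(y)\le e^{zB(y)} .
\end{equation}
Now take $y=y(z)$, and let $J$ be a random integer with $P(J=j)=p_j(z)^2e^{2jy}/Z(y)$. By \eqref{eq:parseval} and Taylor's formula,
\[
Ee^{\pm tJ}=\frac{Z(y\pm t/2)}{Z(y)}\le C(1+z)\exp\{\pm zB'(y)t/2+Czt^2\}.
\]
With $\omega=A^{4/5}$, Markov's inequality yields
\[
P(|2J-zB'(y)|>\omega)\le C(1+z_*)\exp\{-A^{3/10}/2+CA^{1/4}\}\le\tfrac12 .
\]
Together with the lower bound in \eqref{eq:parseval}, this shows that
\[
\mathcal E(z)\le C(1+z_*)\sum_{|2j-zB'(y)|\le\omega}p_j(z)^2e^{(2j-m)y}.
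\]
Every index in the sum satisfies $-\omega\le2j\le m+\omega$. Write
\[
(2j-m)y=(2j-m)L+(m-2j)(L-y).
\]
If $y<L-t$, then $|m-2j|\le\omega$ and the last term is at most $\omega L$. If $y=L-t$, it is at most $(m+\omega)t$. Both bounds are $o(A)$. Hence, uniformly in $z\le z_*$,
\[
\mathcal E(z)\le e^{o(A)}\sum_{|2j|\le m+\omega}p_j(z)^2e^{(2|j|-m)L}.
\]
The right side is nonnegative for all $z>0$, and $Q+Q'$ is a positive measure. By \eqref{eq:squares}, the integral in \eqref{eq:envelope} is therefore at most
\[
e^{o(A)}(m+\omega+1)(\eta e^{\omega L}+2Me^{-mL})\le\eta\,e^{o(A)}.
\]

\emph{Step 3: the Fourier remainder.}
Let $\mathcal R_z(v)$ be $e^{-z\chi(v)}$ minus its Fourier sum over $|j|\le m$. Put $d_0=(\pi-v_1)/2$ and $c_0=\chi(\pi-d_0)/2>0$. Fix $0<y_0<\min(d_0,L/2)$ so small that
\[
\Re\chi(w)\ge c_0\ \text{ for }|\Re w|\le\pi-d_0,\ |\Im w|\le y_0,
\qquad\text{and}\qquad
\max_{[0,y_0]}B'\le c_0/L .
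\]
We claim that, for all $z>0$ and $|v-v_1|\le y_0/2$,
\begin{equation}\label{eq:rem}
|\mathcal R_z(v)|\le Ce^{m|\Im v|}\{\mathcal E(z)+\eta\}.
\end{equation}
Let $\Gamma$ be the segment from $iY$ to $2\pi+iY$, where $Y=\max\{y(z),y_0\}$. Computing the Fourier coefficients along $\Gamma$ and summing a geometric series gives
\[
\mathcal R_z(v)=\sum_\pm\frac1{2\pi}\int_\Gamma e^{-z\chi(w)}\,\frac{e^{i(m+1)(w\pm v)}}{1-e^{i(w\pm v)}}\,dw .
\]
If $y(z)\ge y_0$, the denominator is bounded away from zero. By (c), the integrand is then at most $C\mathcal E(z)e^{m|\Im v|}$.

If $y(z)<y_0$, lower the part of $\Gamma$ with $|\Re w-\pi|\le d_0$ to height $y(z)$, and join it to the rest by two vertical segments. The poles lie within $y_0/2$ of $\pi\pm2d_0$, modulo $2\pi$. So none is crossed, and all remain at distance at least $y_0/2$ from the path. On the lowered part the previous bound applies. On the rest of the path, $\Re\chi\ge c_0$ and $\Im w\ge0$. Since $z=m/B'(y(z))\ge mL/c_0$, the integrand there is at most $Ce^{-mL}e^{m|\Im v|}\le C\eta e^{m|\Im v|}$. This proves \eqref{eq:rem}.

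\emph{Step 4: conclusion.}
Let $D_*(u)=\int_{(0,z_*]}e^{-zu}d(Q'-Q)$. By \eqref{eq:tail}, $|D-D_*|\le\eta e^{o(A)}$ on $\Re u\ge0$. In particular, every Fourier coefficient of $D_*\circ\chi$ is at most $\eta e^{o(A)}$ in modulus. Its Fourier sum over $|j|\le m$ is therefore at most $(2m+1)\eta e^{m|\Im v|+o(A)}$. The remainder equals $\int_{(0,z_*]}\mathcal R_z(v)\,d(Q'-Q)$. By \eqref{eq:envelope} and \eqref{eq:rem}, it is at most $\eta e^{m|\Im v|+o(A)}$ for $|v-v_1|\le y_0/2$. Since $\Re\chi(v)\ge c_0$ for these $v$, we obtain \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem}
\begin{itemize}
\item[(i)] $|\psi_k(u)|\le C/(1+k|u-u_1|)$.
\item[(ii)] Fix $Q\in\cQ$. If $k\to\infty$ and $k\delta\to0$, then
\[
\Var_{Q,\delta}\psi_k(U)=\frac{g_Q(u_1)+o(1)}{\pi k},\qquad
T_k(S_{Q,\delta})-T_k(S_Q)=\delta\,\frac{g_Q(u_1)+o(1)}{\pi k}.
\]
\item[(iii)] In the setting of Theorem~\ref{th:stab} there is $c_1>0$ such that, for all large $A$ and all $k\ge(1+2c)\rho(b)A$, uniformly in $Q$ and $Q'$,
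\[
|T_k(S_{Q'})-T_k(S_Q)|\le e^{-(1+c_1)A}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $e^{-ky^2/r}/y$ is positive and decreasing. The second mean value theorem gives $|\int_a^rG_k|\le2/(\pi ka)$ for $0<a\le r$. On $[0,1/k]$ use $|G_k|\le k/\pi$.

(ii) The same tail bound shows that, for $s\ne0$,
\[
\psi_k(u_1+s/k)\to\Psi(s)=\frac1\pi\int_1^\infty\frac{\sin(s\zeta)}{\zeta}\,d\zeta .
\]
Plancherel's identity gives $\int\Psi^2=1/\pi$. The density of $U$ converges uniformly to the continuous function $g_Q$ on $[u_1-r,u_1+r]$. By (i) and dominated convergence, $kE\psi_k^2\to g_Q(u_1)/\pi$, while $E|\psi_k|=O(k^{-1}\log k)$. This gives the variance.

The remainder in \eqref{eq:exp} at $u_1+y$ is $O(\delta^2y_+)$. Hence
\[
T_k(S_{Q,\delta})-T_k(S_Q)=\frac\delta\pi\int_0^r\sin(ky)f_k(y)\,dy+O(\delta^2),\qquad f_k(y)=e^{-ky^2/r}g_Q(u_1+y).
\]
Here $f_k(r)$ and $f_k'(r)$ are exponentially small in $k$, and $\int_0^r|f_k''|=O(\sqrt k)$. Two integrations by parts show that the integral is $g_Q(u_1)/k+O(k^{-3/2})$.

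(iii) With $D=S_{Q'}-S_Q$,
\[
T_k(D)=\frac1\pi\Im\int_{-r}^{r}e^{iky-ky^2/r}\,\frac{D(u_1)-D(u_1+y)}{y}\,dy .
\]
The integrand is analytic at $y=0$. Let $\lambda=(1+c)/(1+2c)<1$. Choose $0<r_1<r$ and $0<r_2\le(1-\lambda)r/2$ so that the rectangle $[-r_1,r_1]+i[0,r_2]$ lies in $\mathbb D-u_1$. Replace $[-r_1,r_1]$ by the other three sides of this rectangle. On the new path, $y=y_1+iy_2$ stays away from $0$. Use Theorem~\ref{th:stab} on the rectangle and $\|D\|\le e^{-A}$ on the real segments. The integrand is at most
\[
\exp\Big\{-A+o(A)-k\Big[(1-\lambda)y_2+\frac{y_1^2-y_2^2}{r}\Big]\Big\}.
\]
The bracket is at least $(1-\lambda)y_2/2+y_1^2/r$, which has a positive lower bound on the path. Since $k\ge\rho(b)A$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:level}]
Put $A=-\log(2\eta_N)$, so that $A\sim\frac12\log N$. Any two members of $\tilde\cQ$ have transforms within $e^{-A}$ of each other. Apply Lemma~\ref{lem}(iii) with $b=0$ and $M=1$. For large $N$, whenever $\tilde\cQ\ne\emptyset$, the frequency $\hat k$ exists and
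\begin{equation}\label{eq:k}
r^{-1}\log\log N\le\hat k\le C\log N .
\end{equation}

Let $Q_N$ be any sequence in $\cQ$. Under $P_{Q_N,0}$ we have $Q_N\in\tilde\cQ$ with probability at least $1-2N^{-2}$. Condition on an arbitrary sequence of pilot samples with this property. The other $n$ units are independent of the pilot sample. Let $V=\Var\psi_{\hat k}(U)$ and $V_*=V+(\log N)^{-2}$. By the definition of $\hat k$,
\[
\sqrt{n/V_*}\;|T_{\hat k}(S_{\tilde Q})-T_{\hat k}(S_{Q_N})|\le1/\log N .
\]
Since $\psi_k$ is uniformly bounded, $s^2-V=O_P(n^{-1/2})=o_P(V_*)$. Therefore
\begin{equation}\label{eq:lin}
R_N=\{1+o_P(1)\}\{X_N+o(1)\},\qquad X_N=\sqrt{n/V_*}\,(\bar\psi-E\bar\psi).
\end{equation}
The variable $X_N$ is a sum of independent centred terms, each bounded by $C\log N/\sqrt n$. Its variance is $V/V_*\le1$. By Lindeberg's theorem, every subsequence has a further subsequence along which $X_N$ converges in law to $\mathcal N(0,\vartheta^2)$ for some $0\le\vartheta\le1$. The critical values are positive, so the limiting rejection probabilities are at most $\alpha$. The laws $Q_N$ and the pilot samples were arbitrary, which proves honesty.

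For fixed $Q$, Lemma~\ref{lem}(ii) and \eqref{eq:k} give $V\ge1/(C\log N)$. Then $V/V_*\to1$, and the limit is standard normal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
By \eqref{eq:exp}, $\|S_{Q,\delta_N}-S_Q\|=O(|\delta_N|)=o(\eta_N)$. The DKW inequality shows that $Q\in\tilde\cQ$ with probability tending to one under $P_{Q,\delta_N}$. Condition on such a pilot sample.

Take $b=0$ if $b(Q)=0$, and any $b\in(0,b(Q))$ otherwise. Fix $c>0$. Lemma~\ref{lem}(iii), applied to $Q$ and each $Q'\in\tilde\cQ$, gives $\Omega_k\le2(2\eta_N)^{1+c_1}$ for all $k\ge(1+2c)\rho(b)A$. This is below $N^{-1/2}(\log N)^{-2}$ for large $N$. Hence
\[
\hat k\le\{1+2c+o(1)\}\,\tfrac12\rho(b)\log N .
\]
The argument for \eqref{eq:lin} now gives $R_N=\{1+o_P(1)\}\{X_N+\nu_N+o(1)\}$, where $X_N$ is asymptotically standard normal and
\[
\nu_N=\sqrt{n/V_*}\,\{T_{\hat k}(S_{Q,\delta_N})-T_{\hat k}(S_Q)\}.
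\]
By \eqref{eq:k}, Lemma~\ref{lem}(ii) applies. Since $n/N\to1$, it gives
\[
\pm\nu_N=\{1+o(1)\}\,h\sqrt{\frac{g_Q(u_1)\log N}{\pi\hat k}}
\ \ge\ h\sqrt{\frac{2g_Q(u_1)}{\pi(1+2c)\rho(b)}}-o(1).
\]
Let $c\downarrow0$ and $b\to b(Q)$, and use the continuity of $\rho$ on $[0,\infty]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:env}]
Write $g=g_Q$. Fix $b>b(Q)$ and $c\in(0,1)$. By regularity, there is $z_1>0$ with $q(z)\ge e^{-bz}$ for $z\ge z_1$. We construct $Q_N\in\cQ$ such that $P_{Q_N,0}$ is close to $P_{Q,\delta_N}$.

\emph{Step 1: the null law.}
Let $w(u)=e^{-z_1u}(u+b+1)^{-3}$ and $F=H/w$ on $[0,u_2]$, with $H$ as in \eqref{eq:exp}. The function $f(v)=F'(\chi(v))$ is bounded, even, $2\pi$-periodic and piecewise smooth on $\mathbb R$. Let $f_m$ be its Fourier sum of order
\[
m=\lfloor(1-c)\log N/(2L)\rfloor .
\]
By (b), $f_m=P\circ\chi$, where $P$ is analytic on $\Re u>-b$ and real on the real axis. It satisfies
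\[
|P|\le\bar P:=Cme^{mL}\le CN^{(1-c)/2}\log N .
\]
Put $D(u)=w(u)\int_0^uP$. The function $e^{z_1u}D(u)$ is analytic on $\Re u>-b$, and is bounded there by $C\bar P|u+b+1|^{-2}$. Apply Laplace inversion along $\Re u=x$ and let $x\downarrow-b$. This gives a real function $\mu$ with
\[
D(u)=\int_{z_1}^\infty e^{-zu}\mu(z)\,dz,\qquad|\mu(z)|\le C\bar Pe^{-bz},\qquad\int_{z_1}^\infty\mu=D(0)=0 .
\]
Since $\delta_N\bar P\to0$, the measure $dQ_N=dQ+\delta_N\mu(z)1_{z\ge z_1}dz$ belongs to $\cQ$ for large $N$. Its transform is $S_{Q_N}=S_Q+\delta_ND$.

\emph{Step 2: the approximation error.}
The only jumps of $f$ in a period are at $\pm v_1$. They have sizes $\pm J_0$, where $J_0=g(u_1)/w(u_1)$. The sawtooth function $\sum_{j\ge1}\sin(jx)/(\pi j)$ has a unit jump at $0$. Its tail $s_m(x)=\sum_{j>m}\sin(jx)/(\pi j)$ satisfies
\[
|s_m(x)|\le\frac{C}{1+m|x|}\quad(|x|\le\pi),\qquad
\int_{-\pi}^\pi s_m^2=\sum_{j>m}\frac1{\pi j^2}\sim\frac1{\pi m}.
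\]
Subtracting two shifted sawtooth functions from $f$ leaves a continuous, piecewise smooth function, whose Fourier coefficients are $O(j^{-2})$. Hence, apart from the jump point,
\[
f(v)-f_m(v)=J_0\,s_m(v-v_1)+O(1/m),\qquad0\le v\le\pi .
\]
So $P-F'$ is uniformly bounded on $[0,u_2]$, and its $L^1$ norm is $O(m^{-1}\log m)$. Since $D-H=w\int_0^u(P-F')$, we get
\[
\|D-H\|=O(m^{-1}\log m),\qquad D'-H'=w\,(P-F')+O(m^{-1}\log m).
\]
The function $w^2/g$ is bounded on $(0,u_2]$ and continuous at $u_1$. The mass of $m\,s_m^2$ concentrates at $0$. Substituting $u=\chi(v)$ therefore gives
\begin{equation}\label{eq:l2}
\int_0^{u_2}\frac{(D'-H')^2}{g}\,du\sim\frac{w(u_1)^2J_0^2\,|\chi'(v_1)|}{g(u_1)\,\pi m}=\frac{g(u_1)\,|\chi'(v_1)|}{\pi m}.
\end{equation}

\emph{Step 3: the likelihood ratio.}
Let $1+\ell_N$ be the likelihood ratio of $P_{Q_N,0}$ with respect to $P_{Q,\delta_N}$ for one unit. By \eqref{eq:exp}, the two densities differ by $-\delta_N(D'-H')+O(\delta_N^2)$. The two atoms at $u_2$ differ by $O(|\delta_N|m^{-1}\log m)$. Under $P_{Q,\delta_N}$ the density is $g\,\{1+o(1)\}$ uniformly, and both the density and the atom are bounded away from zero. Thus $\sup|\ell_N|\to0$. By \eqref{eq:l2} and \eqref{eq:speed},
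\[
NE_{Q,\delta_N}\ell_N^2\to\gamma^2:=\frac{2h^2g(u_1)}{(1-c)\,\pi\rho(b)} .
\]
Also $E_{Q,\delta_N}\ell_N=0$. Expanding the logarithm and applying Lindeberg's theorem shows that $\sum_i\log\{1+\ell_N(U_i)\}$ converges in law to $\mathcal N(-\gamma^2/2,\gamma^2)$ under $P_{Q,\delta_N}$. By Le Cam's third lemma, it converges to $\mathcal N(\gamma^2/2,\gamma^2)$ under $P_{Q_N,0}$.

An honest sequence has $\limsup E_{Q_N,0}\phi_N\le\alpha$. The Neyman--Pearson lemma then gives $\limsup E_{Q,\delta_N}\phi_N\le\Phi(\gamma-\xi_\alpha)$. Letting $c\downarrow0$ and $b\downarrow b(Q)$, we have $\gamma\to h/\sigma(Q)$. The last assertion follows from Theorems~\ref{th:level} and~\ref{th:power}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ks}]
Under $P_{Q,0}$ we have $\mathit{KS}_N\le\sqrt N\|S_Q-\hat S\|$, so the DKW inequality gives the level.

For the power we use the singularity of the moment matrices of a finite mixture, as in \cite{Lindsay}. Let $Q$ have atoms $\zeta_1,\dots,\zeta_l$, let $s=r/(2l)$, and put $\Pi(z)=\prod_i(e^{-sz}-e^{-s\zeta_i})^2$. The two functions
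\[
e^{-z\{u_1-(2l-1)s\}}\,\Pi(z)\qquad\text{and}\qquad e^{-z(u_1-2ls)}(1-e^{-sz})\,\Pi(z)
\]
are nonnegative and vanish on the support of $Q$. Each has the form $\sum_j\gamma_je^{-zt_j}$. The largest node is $u_1+s$, with coefficient $+1$ for the first function and $-1$ for the second. All other nodes lie in $[0,u_1]$.

Let $\Lambda_\pm(S)=\sum_j\gamma_jS(t_j)$ be the corresponding functionals. Then $\Lambda_\pm(S_{Q'})\ge0$ for every $Q'\in\cQ$, and $\Lambda_\pm(S_Q)=0$. By \eqref{eq:surv},
\[
\Lambda_\pm(S_{Q,\delta})=\pm\{S_Q(u_1+e^\delta s)-S_Q(u_1+s)\}.
\]
Choosing the sign of $\delta$ makes this at most $-\min(|\delta|,1)/C$. Hence
\[
\inf_{Q'\in\cQ}\|S_{Q'}-S_{Q,\delta}\|\ge\min(|\delta|,1)/C .
\]
The DKW inequality now gives $\mathit{KS}_N\ge\sqrt N\min(|\delta_N'|,1)/C-O_P(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slope}]
We use the moment-matching method of \cite{LNS}. Let $f_x(t)$ be the density of the censored lifetime of a unit with stress coefficient $d+w_0x$, with respect to Lebesgue measure on $(0,\tau_2)$ plus a unit mass at $\tau_2$. It is entire in $x$, and it is bounded on $|x|\le2$ uniformly in $t$. Its Taylor polynomial in $x$ of degree $m=\lceil2\log_2N\rceil$ therefore has error at most $C2^{-m}\le CN^{-2}$ on $[-1,1]$.

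Put $x_*=(a_1-d)/w_0$, so that $|x_*|\le\epsilon/m\le1/2$. By Bernstein's inequality, $|p(x_*)-p(0)|\le2m|x_*|\max_{[-1,1]}|p|$ for all polynomials $p$ of degree at most $m$. The Hahn--Banach and Riesz theorems give a signed measure $\nu$ on $[-1,1]$ that represents this functional and has total variation at most $2\epsilon$. It annihilates constants, so its positive and negative parts $\nu_\pm$ have equal mass, at most $\epsilon$.

Choose $a\ge0$ so that $(1-\epsilon)\nu_\pm+a\Delta_1$ have mass $\epsilon$. Then
\[
(1-\epsilon)\Delta_0+\{(1-\epsilon)\nu_++a\Delta_1\}
\qquad\text{and}\qquad
(1-\epsilon)\Delta_{x_*}+\{(1-\epsilon)\nu_-+a\Delta_1\}
\]
are admissible laws of $x$ for the values $d$ and $a_1$, respectively. They have the same moments up to order $m$. The corresponding laws of one observation are thus within $CN^{-2}$ in total variation, and the laws of the whole sample are within $C/N$.
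\end{proof}

\end{document}
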